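# Doorways: Matching the Variance of Full Observability with Few Landmarks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SarsaLandmark evaluates a policy in a partially observable Markov decision process (POMDP) by bootstrapping only at landmarks, the states that the agent can recognize. Landmarks are often installed on purpose. We ask how many must be installed before a given value, or difference of values, is estimated as accurately as under full observability. Reasoning from the length of the eligibility traces suggests that a constant fraction of the states is needed. We show that a vanishing fraction is enough. Suppose that the $N$ state-action pairs have comparable visit frequencies and noise levels, and that no transition has a tiny positive probability. Then $k$ well-placed landmarks bring the asymptotic variance within a factor

$$1+O\big(\min\{N/k^{4/3},\ N^{3/2}/k^{2}\}\big)$$

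of its fully observed value, for every discount factor. We prove a matching lower bound, so the worst-case number of landmarks needed is of order $N^{3/4}$. In an open $n\times n$ room it is of order $\log^2 n$.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory

**Keywords:** reinforcement learning, POMDP, landmark placement, policy evaluation, variance

## 1. INTRODUCTION

An agent that observes its state can pool the experience of all trajectories that pass through that state. This pooling is the statistical advantage of temporal difference (TD) learning over Monte-Carlo estimation. Cheikhi and Russo [4] determined the asymptotic variances of both methods in fully observed problems and showed that the advantage can be very large for differences of values. When the state is hidden, pooling trajectories that merely look alike introduces bias.

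James and Singh [6] proposed SarsaLandmark, which bootstraps at recognizable states and nowhere else. It belongs to the family of methods with state-dependent traces [1, 15]. They argued informally that additional landmarks reduce variance because they shorten the stretch of payoffs in each update. The bias-variance analysis of ordinary traces [7] rests on the same consideration.

This leaves a question for whoever puts up the signs or beacons: how many are needed, and where? With $k$ landmarks among $N$ equally visited states, the mean time between landmarks is $N/k$. If trace length governed accuracy, full accuracy would require $k$ proportional to $N$. Landmark and sensor placement have been studied for navigation [2] and spatial prediction [8], but we know of no earlier bound on the number of landmarks needed for value estimation.

Our contributions are *a)* an example showing that trace length does not govern accuracy (Section 4), *b)* Doorways, a placement rule that uses the dynamics but not the payoffs (Section 5), *c)* the exact asymptotic variance for every landmark set, and a proof that order $N^{3/4}$ landmarks suffice (Section 6), and *d)* a matching lower bound and the $\log^2 n$ threshold for an open room (Section 7).

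## 2. POMDP BACKGROUND

A POMDP has finite sets of states $S$, actions and observations, and a discount factor $0\le\gamma<1$. We fix a memoryless policy.

**Definition 1.** *A landmark is a state that the agent recognizes with certainty whenever it is there. Installing a landmark attaches a unique label to a state. The learning algorithm reads the labels, while the policy being evaluated ignores them.*

The state-action pairs $x_t=(s_t,a_t)$ form a Markov chain whose transition matrix $P$ does not depend on the labels. We assume that the chain is irreducible on its $N$ pairs and starts in its stationary distribution $d$. Given the trajectory, the payoffs are independent and have finite variance, and the law of $r_t$ is determined by $(x_t,x_{t+1})$.

Let $Q$ be the policy's Q-value function in the underlying MDP, and put

$$\delta_t=r_t+\gamma Q(x_{t+1})-Q(x_t),\qquad \sigma^2(x)=E[\delta_t^2\mid x_t=x].$$

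The $\delta_t$ are martingale differences. For $L\subseteq S$, we write $x\in L$ when the state of the pair $x$ is in $L$.

A **query** is a nonzero vector $\chi$ on pairs, and the quantity to be estimated is $\chi Q=\sum_x\chi(x)Q(x)$. Examples are a single Q-value and the gap between two actions at a junction. Let $b$ be the number of nonzero entries of $\chi$. The set $L_0$ of states appearing in the query is always included among the landmarks.

**Definition 2.** *The problem is $\kappa$-balanced if every nonzero entry of $P$ is at least $1/\kappa$, and for all $x,y$ we have $d(x)\le\kappa d(y)$ and $0<\sigma^2(x)\le\kappa\sigma^2(y)$.*

Our examples are **walks** on connected graphs of maximum degree at most $D$. There is one action. The agent crosses each incident edge with probability $1/D$ and otherwise stays put. Payoffs are independent standard normal variables, unlabeled states all look alike, and the query is $Q(s^+)-Q(s^-)$ for two given vertices. A walk is $D$-balanced, with $d=1/N$ and $\sigma^2=1$.

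Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\kappa$ in Section 6 and are absolute in Section 7.

## 3. SARSALANDMARK BACKGROUND

SarsaLandmark sets the trace of the current observation-action pair to one. It multiplies the other traces by $\gamma$, except at a landmark, where it erases them.

Call the stretch between consecutive landmark visits an *excursion*. The TD errors credited to a landmark pair telescope over an excursion, so the estimates at non-landmarks cancel. Suppose excursion $i$ starts at pair $y_i$, lasts $n_i$ steps, collects discounted payoff $R_i$, and ends at $y_{i+1}$. The updates to the landmark pairs sum to zero exactly when

$$\sum_{i:\,y_i=x}\big(R_i+\gamma^{n_i}\hat Q(y_{i+1})-\hat Q(x)\big)=0\qquad\text{for all }x\in L. \tag{1}$$

As in [4], we study the batch estimate. It is the solution of (1) over the excursions completed in $T$ steps, and it is unique once every landmark pair has started an excursion.

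Let $v(L)$ be the asymptotic variance of $\sqrt T\,\chi(\hat Q-Q)$. For $L=S$ the estimate is batch Sarsa(0) with the state observed. The cost of partial observability is therefore

$$\rho(L)=v(L)/v(S).$$

For walks, $\rho_1(L)$ denotes the limit of $\rho(L)$ as $\gamma\to1$.

## 4. MOTIVATING EXAMPLE

Consider a corridor with cells $0,1,\dots,N-3$, where $N$ is even. The vertices $s^+$ and $s^-$ are both attached to cell $0$, and $D=3$. Table 1 compares three placements, using Equation (7) below.

| Landmarks besides $s^\pm$ | Mean excursion length | $\rho_1$ |
|---|---|---|
| none | $N/2$ | $N/2$ |
| cells $N/2,\dots,N-3$ | $2$ | more than $N/8$ |
| cell $0$ only | $N/3$ | $1$ |

*Table 1: Labeling half of the world gains a constant factor. Labeling one doorway matches full observability.*

Payoffs earned in the corridor say nothing about the difference between $s^+$ and $s^-$. They do harm only when they are credited to one of those two states, and a landmark at cell $0$ prevents this. Long excursions are harmless if all the states along them matter equally to the query.

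## 5. DOORWAYS

We first measure how much a pair matters. Treating $\chi$ as a row vector, define

$$g=\chi(I-\gamma P)^{-1},\qquad \phi(x)=\frac{g(x)}{N d(x)}.$$

Here $g(x)$ is the sensitivity of the query to the mean payoff at $x$. The *influence* $\phi(x)$ is proportional to that sensitivity per visit. Given a spacing $\Delta>0$, the rule is as follows.

1. Draw $U$ uniformly from $[0,\Delta)$, and cut the real line at the points $\pm(U+i\Delta)$ for $i=1,2,\dots$
2. Group the pairs into *rooms* according to the interval that contains their influence.
3. Install a landmark at the state of every pair that can be entered in one step from a different room, and at each state of $L_0$.

There are at most $N+1$ distinct outcomes, so the best offset can be found by trying them all.

Cutting at random level sets is a standard device. It has a close relative in molecular simulation, where "milestones" are placed on level surfaces of a committor function [16]. There the purpose is to make a coarse model exact. Here it is to control both the variance and the number of labeled states.

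## 6. ANALYSIS FOR POLICY EVALUATION

Let $X_0,X_1,\dots$ be the time-reversed chain, with kernel $P^*(x,y)=d(y)P(y,x)/d(x)$. Write $E^*_x$ for its expectation from $x$, and let $\tau=\min\{t\ge0:X_t\in L\}$. Dividing $g=\chi+\gamma gP$ by $Nd$ gives

$$\phi=f+\gamma P^*\phi,\qquad f=\chi/(Nd). \tag{2}$$

Since $f$ vanishes outside $L$, the process $\gamma^t\phi(X_t)$ stopped at $\tau$ is a bounded martingale. Define

$$Z=\gamma^{\tau}\phi(X_\tau),\qquad q(y)=\gamma^2\,\mathrm{Var}^*_y\,\phi(X_1).$$

For the forward chain, define

$$h_L(y)=E_y\sum_{t\ge0}\gamma^{2t}\sigma^2(x_t)\,\mathbf 1\{x_0,\dots,x_t\notin L\}.$$

**THEOREM 1.** *For every $L\supseteq L_0$, the error $\sqrt T\,\chi(\hat Q-Q)$ converges in distribution to a centered normal law with variance*

$$v(L)=N^2\sum_x d(x)\sigma^2(x)\,E^*_x[Z^2]. \tag{3}$$

*Moreover,*

$$v(L)-v(S)=N^2\sum_x d(x)\sigma^2(x)\,\mathrm{Var}^*_x Z=N^2\sum_y d(y)\,q(y)\,h_L(y). \tag{4}$$

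**Proof.** Extend the stationary trajectory to negative times. Let $u(t)$ be the last landmark time at or before $t$. The traces of the landmark pairs form the vector $\eta_t=\gamma^{t-u(t)}e_{x_{u(t)}}$, where $e_x$ is a coordinate vector.

Telescoping the true errors $\delta_t$ in (1) gives

$$A_T(\hat Q-Q)=\frac1T\sum_t\eta_t\delta_t,\qquad A_T=\frac1T\sum_i e_{y_i}\big(e_{y_i}-\gamma^{n_i}e_{y_{i+1}}\big)^{\top},$$

with all vectors restricted to $L$. The sum over $t$ omits the two incomplete excursions, and restoring them changes it by $O_P(1)$.

By the ergodic theorem, $A_T\to A=\mathrm{diag}(d)(I-K)$, where $K(x,y)=E[\gamma^{n_i}\mathbf 1\{y_{i+1}=y\}\mid y_i=x]$. The rows of $K$ sum to at most $\gamma$, so $A$ is invertible. Counting discounted landmark visits one excursion at a time shows that $\chi(I-K)^{-1}=g$ on $L$. Hence $\chi A^{-1}=N\phi$ on $L$. Since $T^{-1/2}\sum_{t<T}\eta_t\delta_t$ is bounded in $L^2$,

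$$\sqrt T\,\chi(\hat Q-Q)=\frac1{\sqrt T}\sum_{t<T}W_t\delta_t+o_P(1),\qquad W_t=N\gamma^{t-u(t)}\phi(x_{u(t)}).$$

The summands are stationary ergodic martingale differences. The central limit theorem for such sequences gives the variance $E[W_t^2\sigma^2(x_t)]$. Given $x_t=x$, the weight $W_t$ has the law of $NZ$ under the reversed chain. This proves (3).

Optional stopping gives $E^*_xZ=\phi(x)$, and $Z=\phi(x)$ when $L=S$. This proves the first equality in (4). Orthogonality of martingale increments gives

$$\mathrm{Var}^*_xZ=E^*_x\sum_{t\ge0}\gamma^{2t}q(X_t)\,\mathbf 1\{X_0,\dots,X_t\notin L\}. \tag{5}$$

Multiply by $d(x)\sigma^2(x)$, sum over $x$, and reverse each path to obtain the second equality. ∎

**COROLLARY 1.** *On sets containing $L_0$, the variance $v$ is nonincreasing and supermodular. It never exceeds the asymptotic variance of every-visit Monte-Carlo.*

**Proof.** Each indicator in (5) is nonincreasing and supermodular in $L$. The Monte-Carlo error has the same expansion as above, with $W_t$ replaced by $N\sum_{j\ge0}\gamma^jf(x_{t-j})$. By (2), the conditional mean of this weight given the path from $u(t)$ to $t$ is $W_t$. Jensen's inequality finishes the proof. ∎

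This confirms the informal variance claims of [6] for the batch estimate. Supermodularity parallels a known property of hitting times [11], and it implies that greedy placement attains a $1-1/e$ fraction of the best variance reduction [13]. It does not tell us how large the best reduction is. That is the subject of our main result.

**THEOREM 2.** *Consider a $\kappa$-balanced problem with any $\gamma<1$. For $k\ge1$, put $z=(bN^3)^{1/4}/k$. For a suitable spacing and offset, Doorways installs at most $k$ landmarks outside $L_0$ and achieves*

$$\rho(L)\le1+C\min\{z^{4/3},\,z^2\}.$$

**Proof.** Scale $\chi$ so that $\sum_x|\chi(x)|=1$, and write $\|\phi\|^2=\sum_x\phi(x)^2$.

*Step 1: $\mathrm{Var}^*_xZ\le4\Delta^2$ for all $x$.* Every predecessor of a non-landmark pair lies in that pair's room. So $X_0,\dots,X_\tau$ all lie in one room. In the room whose interval contains zero, $|Z|\le2\Delta$ and the claim follows.

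For any other room we may assume, by symmetry, that the interval is $[u,u+\Delta]$ with $u>0$. Let

$$Y=1-\gamma^\tau=\sum_{t<\tau}(1-\gamma)\gamma^t.$$

For every $x$ in the room, $u\le\phi(x)=E^*_xZ\le(u+\Delta)E^*_x\gamma^\tau$. Hence $E^*_xY\le\Delta/(u+\Delta)$. Expanding the square and applying the Markov property at the earlier of the two times gives

$$E^*_xY^2\le2E^*_x\sum_{t<\tau}(1-\gamma)\gamma^{2t}\,E^*_{X_t}Y\le\frac{2\Delta^2}{(u+\Delta)^2}.$$

Since $Z=\phi(X_\tau)-Y\phi(X_\tau)$, its standard deviation is at most $\Delta/2+\sqrt2\,\Delta<2\Delta$.

*Step 2: $\phi$ varies little where it is small.* Call $(y,x)$ an edge if $P(y,x)>0$. Let $[u]_\theta$ denote $u$ clipped to $[-\theta,\theta]$. We claim that

$$\sum_{\text{edges}}\big([\phi(x)]_\theta-[\phi(y)]_\theta\big)^2\le4\kappa^2\theta. \tag{6}$$

This is a Markov chain version of the truncation estimate for elliptic equations with measure data [3]. To prove it, let $\Psi$ be an antiderivative of $[\cdot]_\theta$. For all real $u,u'$,

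$$\Psi(u')-\Psi(u)-[u]_\theta(u'-u)=\int_u^{u'}([t]_\theta-[u]_\theta)\,dt\ge\tfrac12([u']_\theta-[u]_\theta)^2.$$

Take $u=\phi(x)$ and $u'=\phi(y)$, and average with weights $d(x)P^*(x,y)$. The $\Psi$ terms cancel by stationarity. What remains on the left is

$$\sum_xd(x)[\phi(x)]_\theta\,(\phi-P^*\phi)(x)\le\frac\theta N\|g-gP\|_1\le\frac{2\theta}N.$$

The last inequality uses $g-gP=\chi-(1-\gamma)gP$ and $\|g\|_1\le1/(1-\gamma)$. Every edge has weight at least $1/(\kappa^2N)$, which proves (6).

*Step 3: there are few doorways.* Let $\nu(u)$ count the edges whose endpoint influences lie on opposite sides of $u$. The expected number of new landmarks is at most

$$\frac1\Delta\int_{|u|\ge\Delta}\nu(u)\,du.$$

At most $\min\{N,\|\phi\|^2/\theta^2\}$ pairs have $|\phi|\ge\theta$. By balance, each pair has at most $\kappa$ successors and $\kappa^2$ predecessors. Only edges touching these pairs cross a level with $|u|\ge\theta$. Cauchy–Schwarz and (6), applied at $2\theta$, therefore give

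$$\int_{\theta\le|u|<2\theta}\nu(u)\,du\le C\min\big\{\sqrt{N\theta},\ \|\phi\|/\sqrt\theta\big\}.$$

Sum this over $\theta=\Delta,2\Delta,4\Delta,\dots$ The second bound alone gives a total of at most $C\|\phi\|/\sqrt\Delta$. The minimum decays geometrically on both sides of $\theta=\|\phi\|/\sqrt N$, so the total is also at most $CN^{1/4}\|\phi\|^{1/2}$. Hence, for some offset, the number of new landmarks is at most

$$C\min\big\{\|\phi\|\,\Delta^{-3/2},\ N^{1/4}\|\phi\|^{1/2}\Delta^{-1}\big\}.$$

*Step 4: choosing the spacing.* Set $\Delta^2=\beta\|\phi\|^2/N$. Step 1, Theorem 1 and balance give $\rho(L)-1\le4\kappa^2\beta$.

Since $P^*$ is a contraction on $L^2(d)$, Equation (2) and balance give $\|\phi\|^2\ge c\|f\|^2\ge c/b$. The count in Step 3 is thus at most

$$C_1(bN^3)^{1/4}\min\{\beta^{-3/4},\beta^{-1/2}\}$$

for a constant $C_1$. This is at most $k$ when $\beta=\min\{(C_1z)^{4/3},(C_1z)^2\}$. ∎

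**COROLLARY 2.** *For fixed $\kappa$ and $b$, and $0<\epsilon\le1$, a set of $O(N^{3/4}/\sqrt\epsilon)$ landmarks achieves $\rho\le1+\epsilon$.*

For fixed $\epsilon$, these landmarks leave the mean excursion length at least of order $N^{1/4}$. The agent almost never knows where it is, yet it loses almost no accuracy.

## 7. RESULTS FOR MAZES AND ROOMS

For a walk, $P^*=P$. As $\gamma\to1$, the influence converges to the solution of

$$(I-P)\phi=e_{s^+}-e_{s^-},\qquad\sum_x\phi(x)=0.$$

This is the voltage of a unit current from $s^+$ to $s^-$ when each edge has resistance $D$. In this section $\phi$, $q$ and $h_L$ denote their limits, so $h_L(y)=E_y\tau$. Theorem 1 becomes

$$\rho_1(L)=\frac{\sum_xE_x\phi(X_\tau)^2}{\|\phi\|^2}=1+\frac{\sum_x\mathrm{Var}_x\,\phi(X_\tau)}{\|\phi\|^2}=1+\frac{\sum_yq(y)h_L(y)}{\|\phi\|^2}. \tag{7}$$

Most comparisons between neighbors need far fewer than $N^{3/4}$ landmarks. Schild, Rao and Srivastava [14] proved that in any connected unweighted graph, the unit current between the endpoints of a uniformly random edge has expected $\ell_1$ norm $O(\log^2N)$. The integral of $\nu$ in Step 3 is at most $2D$ times that norm, and Step 4 uses $\Delta\ge c\sqrt{\epsilon/N}$. So for bounded $D$ and 90% of the edges $s^+s^-$, a set of $O(\sqrt{N/\epsilon}\,\log^2N)$ landmarks gives $\rho_1\le1+\epsilon$.

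### 7.1 A worst-case maze

In the worst case, both regimes of Theorem 2 are sharp.

**THEOREM 3.** *Whenever $1\le k\le N/480$, there is a walk on $N$ vertices with $D=3$ such that every placement of $k$ landmarks besides $s^\pm$ has*

$$\rho_1(L)\ge1+c\min\{N/k^{4/3},\ N^{3/2}/k^2\}.$$

There are finitely many placements, so the same bound with $c/2$ holds for $\rho(L)$ at all $\gamma$ close enough to one.

**Proof.** Let $I$ be the largest integer with $10\cdot16^I\le N$. For an integer $0\le i\le I$ chosen below, set $\ell=2^i$ and $m=\ell^3$.

Take two complete binary trees with $m$ leaves each, rooted at $s^+$ and $s^-$. Join corresponding leaves by *hallways* of $2\ell$ edges. This uses at most $5m\ell\le N/2$ vertices. Divide the remaining vertices as evenly as possible into $m$ dead-end paths, and attach one to the midpoint of each hallway.

Each hallway carries current $1/m$. Hence $\phi$ is zero on the midpoints and dead ends, changes by $3/m$ along each hallway edge, and equals $\pm3\ell/m$ at the leaves. At depth $j$ of a tree, $|\phi|\le3\ell/m+3\cdot2^{-j}$. Therefore

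$$\|\phi\|^2\le90\,\ell^3/m+72=162.$$

It remains to bound $\sum_x\mathrm{Var}_x\phi(X_\tau)$ from below. Stopping the martingale $\phi(X_t)$ before $\tau$ can only reduce its variance.

*Case 1: $2k\le8^I$.* Choose the least $i$ with $m\ge2k$, so that $m<16k$. At least $m/2$ hallways have no landmark in their interior or their dead end. Each of these dead ends has at least $N/(4m)$ vertices.

A walk started at such a vertex reaches a leaf no later than $\tau$. Its variance is therefore at least $(3\ell/m)^2$. The total is at least

$$\frac N8\cdot\frac{9\ell^2}{m^2}=\frac98\,Nm^{-4/3}\ge cNk^{-4/3}.$$

*Case 2: $2k>8^I$.* Choose $i=I$. The hallways have $F=2m\ell\ge N/80$ edges in all. The landmarks divide them into at most $m+k\le3k$ stretches with unlabeled interiors.

From position $j$ in a stretch of $e$ edges, the value of $\phi$ at the first visit to an endpoint has variance $(3/m)^2j(e-j)$. Summing over $j$ gives $(3/m)^2(e^3-e)/6$. By convexity, and because $F\ge6k$,

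$$\sum_{\text{stretches}}(e^3-e)\ge\frac{F^3}{9k^2}-F\ge\frac{F^3}{12k^2}.$$

Since $m\le N^{3/4}$, the total variance is at least $cN^3/(m^2k^2)\ge cN^{3/2}/k^2$. ∎

The argument of Case 1, with $\ell=1$, any power of two $m$, and $k=m/2$, also shows that Theorem 2 needs all three parts of Definition 2.

- **Unequal noise.** Use one-vertex dead ends and make all other payoffs zero. Then $N=O(m)$ and $v(S)=0<v(L)$.
- **Rare transitions.** Give the hallway edges probability $1/(3\sqrt m)$ and the dead ends length $\lambda$. The leaves have $|\phi|=3/\sqrt m$ and $\|\phi\|^2$ stays bounded. Then $N=O(\lambda m)$ and $\rho_1\ge c\lambda$.
- **Unequal visits.** Use dead ends of length $O(\log m)$ with a drift away from the exit, so that each has at least $m^2$ times the stationary mass of a tree vertex. Then $N=O(m\log m)$ and $\rho_1\ge cm$.

### 7.2 An open room

Now take the walk on the $n\times n$ grid with opposite sides identified, where $n$ is a large power of two and $D=4$. Let $s^\pm=(\pm1,0)$.

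**THEOREM 4.**
*(a) For every $k\ge C\log^2n$, some set of at most $k$ landmarks has $\rho_1\le1+C(\log^2n)/k$.*
*(b) Every set of at most $c\log^2n$ landmarks has $\rho_1\ge n$.*

Thus a constant-factor increase in the budget takes the cost of hidden state from at least $n$ to below 2.

**Proof.** Write $|x|$ for the maximum-norm distance to the origin. We use three standard facts about simple random walk.

- (F1) From $x\in\mathbb Z^2$ with $x_1>0$, the probability of first meeting the column $x_1=0$ at the origin lies between $cx_1/|x|^2$ and $Cx_1/|x|^2$ [9, Section 8.1].
- (F2) If a function is harmonic and bounded by 1 in absolute value on a ball of radius $r$, it changes by at most $C/r$ along an edge at the center [9, Section 6.3].
- (F3) On the $s\times s$ torus with $s\ge2$, expected hitting times are at most $Cs^2\log s$ [10, Chapter 10].

By antisymmetry, $\phi$ vanishes on the columns $x_1=0$ and $x_1=n/2$. For $0<x_1<n/2$, it is four times the probability of first meeting these columns at the origin.

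Lift the walk to $\mathbb Z^2$. Summing (F1) over the copies $(0,jn)$ of the origin bounds $\phi$ from above. For a lower bound, keep one copy and subtract the contribution of walks that reach column $n/2$ first, which is at most $(2x_1/n)(C/n)$. This yields

$$|\phi(x)|\le\frac C{|x|},\qquad \phi(x)\ge\frac{cx_1}{|x|^2}-\frac{Cx_1}{n^2}\quad(0<x_1<n/2). \tag{8}$$

Hence $c\log n\le\|\phi\|^2\le C\log n$. By (F2), $q(x)\le C/|x|^4$.

*Part (a).* For an integer $M\ge1$, use a grid that coarsens with distance:

$$L=\bigcup_{j=0}^{\log_2n}\{x\in2^j\mathbb Z^2:\ |x|\le M2^j\}.$$

It has $O(M^2\log n)$ points. Take $x\notin L$, and let $j_0\ge1$ be the least $j$ with $|x|\le M2^j$. Divide the walk from $x$ into stages $j_0,j_0+1,\dots$, where stage $j$ ends on hitting $L$ or on leaving the box of radius $M2^j$.

Stage $j$ is over by the time the walk hits $2^j\mathbb Z^2$. By (F3), its expected duration is at most $t_j=C_24^j\log n$.

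For $j>j_0$, leaving the box requires a displacement of at least $M2^{j-1}$. The expected squared Euclidean displacement of the lifted walk equals the expected duration. So the probability of leaving is at most $4C_2(\log n)/M^2$, which is at most $1/8$ if $M^2\ge32C_2\log n$. In that case,

$$h_L(x)\le t_{j_0}\Big(1+\sum_{i\ge1}4^i8^{1-i}\Big)=9t_{j_0}\le\frac{C|x|^2\log n}{M^2}.$$

It follows that $\sum_xq(x)h_L(x)\le C(\log^2n)/M^2$. Take $M$ of order $\sqrt{k/\log n}$ and apply (7).

*Part (b).* Let $k=|L|\le\log^2n$ and $h=h_L$. We will find a point near the origin where $h$ is large.

We first bound the gradient of $\log h$ by a discrete form of Moser's estimate [12]. Put $s=n^{1/16}$ and

$$\psi(x)=\min\Big\{1,\ \frac{\log(1+\mathrm{dist}(x,L))}{\log(1+s)}\Big\}.$$

This is the minimum of $k$ functions, one per landmark, each with squared edge differences summing to at most $C/\log n$. So the squared edge differences of $\psi$ sum to at most $Ck/\log n$.

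Off $L$ we have $h-Ph\ge0$. Multiply by $\psi^2/h$, read as zero on $L$, and sum over vertices to get

$$\sum_{\text{edges }xy}(h_x-h_y)\Big(\frac{\psi_x^2}{h_x}-\frac{\psi_y^2}{h_y}\Big)\ge0.$$

An edge touching $L$ contributes $(\psi_x-\psi_y)^2$. Any other edge contributes

$$(\psi_x-\psi_y)^2-\Big(\psi_x\sqrt{h_y/h_x}-\psi_y\sqrt{h_x/h_y}\Big)^2.$$

Since $|\sqrt u-1/\sqrt u|\ge|\log u|$, we obtain

$$\sum_{\text{edges with }\psi_x=\psi_y=1}(\log h_x-\log h_y)^2\le\frac{Ck}{\log n}. \tag{9}$$

Next we connect the neighborhood of the origin to a distant point. Let $r=\lceil n^{1/8}\rceil$, and draw $w$ uniformly from

$$\Omega=\{w:\ n/8\le w_1\le n/4,\ 0\le w_2\le w_1\}.$$

Follow a monotone lattice path through the points $(u,\lfloor uw_2/w_1\rfloor)$ for $u=r,\dots,w_1$. This path has three properties.

1. At most $Cu$ edges touching column $u$ can be used, each with probability at most $C/u$. Hence $\sum_e\Pr(e\text{ is used})^2\le C\log n$.
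2. Passing within distance $s$ of a given landmark confines the slope to an interval of length $Cs/r$. So $\psi=1$ along the whole path, except with probability $Cks/r=o(1)$.
3. With probability at least $3/4$, $h(w)\ge cn^2/k$. Indeed, stationarity gives $\sum_x\Pr_x(\tau<t)\le tk$, so at most $2tk$ vertices have $h<t/2$. Take $t=\lfloor|\Omega|/(8k)\rfloor$.

The events in 2 and 3 hold together with probability at least $1/2$. By property 1, (9) and Cauchy–Schwarz, the total variation of $\log h$ along the path has conditional mean at most $C\sqrt k$ given these events. Hence some starting point $y$, with $y_1=|y|=r$, satisfies

$$h(y)\ge\frac{cn^2}k\,e^{-C\sqrt k}.$$

Finally, let $G$ be the Green's function of the walk killed on $L$. It is symmetric, so

$$h(y)=G(y,y)\sum_x\Pr\nolimits_x(\text{hit }y\text{ before }L).$$

Here $G(y,y)$ is four times the effective resistance between $y$ and $L$ with unit resistors. It is at most $8r$, because $s^+\in L$ is within $2r$ steps of $y$. Also $E_y\phi(X_\tau)^2\ge\phi(y)^2\ge c/r^2$ by (8). The strong Markov property gives

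$$\sum_xE_x\phi(X_\tau)^2\ge\frac{c\,h(y)}{r^3}\ge\frac{c\,n^{13/8}}k\,e^{-C\sqrt k}.$$

If $k$ is at most a small enough multiple of $\log^2n$, the exponential factor is at least $n^{-1/2}$. Dividing by $\|\phi\|^2\le C\log n$ gives $\rho_1\ge n$ for large $n$. ∎

### 7.3 Other learning algorithms

An agent that does not know the hidden structure between landmarks cannot escape these lower bounds by changing its algorithm.

**THEOREM 5.** *Fix a walk, $\gamma<1$, a landmark set $L$, and $v'<v(L)$. There is a family of finite POMDPs $\mathcal M_\theta$ with landmarks $L$, where $\mathcal M_0$ produces the same experience as the walk, such that every estimator of the query satisfies, for every $\epsilon>0$,*

$$\liminf_{T\to\infty}\ T\sup_{|\theta|\le\epsilon}E_\theta[\mathrm{error}^2]\ge v'.$$

**Proof.** Let $W'_t=W_t\mathbf 1\{t-u(t)\le J\}$ and $\mathcal I=E[(W'_t)^2]$. Choose $J$ so large that $\mathcal I\ge v'$ and $\mathcal I>0$.

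Enlarge each non-landmark state to record the last landmark and the time since it, capped at $J+1$. The landmarks themselves are not split. In $\mathcal M_\theta$, let the payoff have mean $\theta W'_t$ and variance one.

Summing over excursions shows that the query equals $\theta E[W_tW'_t]=\theta\mathcal I$. Even with the hidden path revealed, $T$ steps carry Fisher information $T\mathcal I$.

The van Trees inequality [5] bounds the Bayes risk of a linear function of $\theta$ below by its squared slope, divided by the sum of the data's and the prior's information. For a fixed prior on $[-\epsilon,\epsilon]$ that vanishes at the endpoints and has finite information, this bound is $\mathcal I^2/(T\mathcal I+O(1))$. ∎

## 8. DISCUSSION

We have determined how many landmarks SarsaLandmark needs to answer a query as accurately as fully observed TD learning. In balanced problems the worst-case number is of order $N^{3/4}$, and in an open room it is of order $\log^2n$. Landmarks help where the influence of a payoff on the query changes, and long traces elsewhere cost little.

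The results concern the asymptotic variance of the batch estimate under a fixed policy. The placement depends on the query and on the transition probabilities. By Corollary 1, several queries can be served by the union of their placements. Finite-sample guarantees, and placements that remain good while the policy improves, are left open.

## 9. REFERENCES

[1] N. Anand and D. Precup. Preferential temporal difference learning. In *ICML*, 2021.

[2] M. Beinhofer. *Landmark Placement for Mobile Robot Navigation*. PhD thesis, University of Freiburg, 2014.

[3] L. Boccardo and T. Gallouët. Non-linear elliptic and parabolic equations involving measure data. *Journal of Functional Analysis*, 87:149–169, 1989.

[4] D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. In *ICML*, 2023.

[5] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

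[6] M. R. James and S. Singh. SarsaLandmark: An algorithm for learning in POMDPs with landmarks. In *AAMAS*, 2009.

[7] M. Kearns and S. Singh. Bias-variance error bounds for temporal difference updates. In *COLT*, 2000.

[8] A. Krause, A. Singh, and C. Guestrin. Near-optimal sensor placements in Gaussian processes: Theory, efficient algorithms and empirical studies. *Journal of Machine Learning Research*, 9:235–284, 2008.

[9] G. F. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

[10] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*. American Mathematical Society, second edition, 2017.

[11] C. Mavroforakis, M. Mathioudakis, and A. Gionis. Absorbing random-walk centrality: Theory and algorithms. In *ICDM*, 2015.

[12] J. Moser. On Harnack's theorem for elliptic differential equations. *Communications on Pure and Applied Mathematics*, 14:577–591, 1961.

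[13] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.

[14] A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. In *SODA*, 2018.

[15] R. S. Sutton. TD models: Modeling the world at a mixture of time scales. In *ICML*, 1995.

[16] E. Vanden-Eijnden, M. Venturoli, G. Ciccotti, and R. Elber. On the assumptions underlying milestoning. *Journal of Chemical Physics*, 129:174102, 2008.
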